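# Learning from the Partner's Last Move: Identification and Minimax Regret in Turn-Based Games with Private Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motivated by logs of human-machine interaction, we revisit the turn-based game of Fu et al. (2022), in which each player's move is an instrumental variable for the partner's next move. This instrument affects the outcome directly and interacts with that move. We ask what the interaction costs. We first show that the known orthogonality conditions do not identify the effects of the moves. We then prove that the effects are identified when the moves shift the outcome additively and orthogonality extends to third moments. The reason is that the cube of the confounding bias is a divided difference of four observable third central moments. Building on this identity, we construct a pessimistic learning algorithm and prove a matching lower bound. With $n$ trajectories, a fixed horizon, $d$-dimensional states and any Hölder smoothness $\alpha>0$, the minimax regret has order
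$$\max\{n^{-\alpha/(6\alpha+d)},\ n^{-4\alpha/(12\alpha+5d)}\}.$$
With a single state it has order $n^{-1/6}$.

## 1. Introduction

A person and a machine often work together by taking turns, as when a user questions a chatbot. Logs of such exchanges are plentiful, but they omit some of the information on which the players acted. A move may therefore look good only because it was made in favorable hidden circumstances.

Fu et al. (2022) observed that turn-taking supplies an instrumental variable (IV). The partner's last move influences the current move, and it precedes the current hidden information. They also stressed that a useful model must let the two moves interact, since a good answer to one question is a bad answer to another. In this paper we determine the statistical price of this interaction.

### 1.1 Brief Problem Statement and Challenges

Alice and Bob alternate binary moves and share a reward. From confounded logs we want to learn a policy pair that uses only recorded information.

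The first challenge is identification. Two consecutive moves define four cells, and with an interaction each cell has its own causal mean. The four observed means then leave no equation from which to recover the confounding bias.

The second challenge is that the equation we find is degenerate. It determines the cube of the bias, and it involves nuisance functions that are no smoother than the bias itself.

### 1.2 Main Results and Contributions

Our results are governed by the rate
$$
\delta_n=\begin{cases} n^{-\alpha/(6\alpha+d)}, & \alpha\ge d/12,\\[2pt] n^{-4\alpha/(12\alpha+5d)}, & \alpha<d/12,\end{cases} \tag{1}
$$
which is always the larger of the two expressions.

**Main Contributions.** First, we show that the identifying equations of Fu et al. (2022) never have a unique solution, and that their orthogonality conditions allow constant regret (Proposition 1). For additive noise with orthogonality up to third moments, we give a closed-form identification formula (Theorem 1). Its only nondegeneracy conditions are overlap and IV relevance.

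Second, we estimate the effects at rate $\delta_n$ (Theorem 2). In a game with $H$ stages, we learn a policy pair with regret $O(H^2\delta_n)$, for an arbitrary policy class and under partial coverage (Theorem 3).

Third, we prove that every algorithm has worst-case regret $\Omega(H\delta_n)$, even with full coverage, known transitions and a known behavior policy (Theorem 4). The dependence on $n$ is thus exact, with no logarithmic factors.

For comparison, if the interaction is known to vanish and the move is heteroscedastic, the ordinary rate $n^{-\alpha/(2\alpha+d)}$ is attainable. With a single state, the interaction turns $n^{-1/2}$ into $n^{-1/6}$.

**Related Work.** Fu et al. (2022) state a regret bound of order $n^{-\alpha/(2\alpha+2\varsigma+d)}$. They assume identification and an ill-posedness exponent $\varsigma$, and give no lower bound on regret. All our comments on that work refer to its arXiv version.

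With a single invalid IV, Lewbel (2012) and Tchetgen Tchetgen et al. (2021) use heteroscedasticity of the treatment, and Z. Liu et al. (2023, 2025) use stability of the confounding on a nonlinear scale. These results require the treatment effect to be constant across IV levels, which excludes the interaction. Higher moments are used for identification by Lewbel (1997), and by DiTraglia and García-Jimeno (2019) with a valid IV. Delbianco (2026) uses fourth cumulants to identify a direct effect up to two points in a linear factor model without interaction. Liao et al. (2021) study additively confounded dynamics with a valid IV.

The rate $n^{-1/6}$ is familiar from parametric selection and skew-normal models with singular information (Rotnitzky et al. 2000, Hallin and Ley 2014). Ray and Schmidt-Hieber (2016) study nonparametric estimation through a nonlinear link. Our bias correction follows Birgé and Massart (1995) and Robins et al. (2008). The use of two spatial scales in both bounds follows the analysis of unconfounded treatment effects by Kennedy et al. (2024); see also Hou and Li (2026) and S. Liu and Neykov (2026). Our form of pessimism follows Y. Liu et al. (2020), and the reuse of logged noise for counterfactual transitions appears in Buesing et al. (2019). To our knowledge, the cubic identity and the rate (1) are new.

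We set up the game in §2 and study identification in §3. We treat one turn in §4 and the whole game in §5. The appendices contain the longer proofs.

**Notations.** Let $s=\lceil\alpha\rceil-1$. The norm $\|f\|_\alpha$ is the maximum of the sup norms of the derivatives of $f$ of order at most $s$ and the $(\alpha-s)$-Hölder constants of those of order $s$. For vectors we take the maximum over coordinates. Constants in $\lesssim$, $O(\cdot)$, $\Omega(\cdot)$ and "for large $n$" depend only on $\alpha$, $d$ and the constants $L,\lambda$ introduced below.

## 2. Problem Formulation

The game has turns $t=1,\dots,2H$, with Alice moving at odd turns and Bob at even turns. The recorded state $X_t\in\mathcal X=[0,1]^d$ consists of the public state and Alice's private information. The current move is $A_t\in\{0,1\}$, the partner's last move is $B_t=A_{t-1}$, and $C_t=(A_t,B_t)$ is the *cell*. The pair $(X_1,B_1)$ has a fixed unknown law.

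The unrecorded private information $V_t$ is memoryless: given the past and $X_t$, its law depends only on $X_t$. After the move, an outcome $Y_t=(R_t,Z_t)\in\mathbb R\times\mathbb R^d$ is drawn. Here $R_t$ is the reward, and $X_{t+1}=\Phi(Z_t)$ for a known measurable map $\Phi:\mathbb R^d\to\mathcal X$. For example, $\Phi$ may be the identity on $\mathcal X$. All model components may depend on $t$, which we omit when discussing one turn.

### 2.1 Value Functions

A policy pair is a sequence $\pi=\{\pi_t(a\mid x,b)\}_{t\le 2H}$, and its value is $J(\pi)=\mathbb E_\pi\sum_tR_t$. For a class $\Pi$ of policy pairs, the regret is
$$\mathsf{Gap}(\hat\pi)=\sup_{\pi\in\Pi}J(\pi)-J(\hat\pi).$$
In the class of Fu et al. (2022), Alice may use all of $X_t$ and Bob only its public part.

### 2.2 Data Collection Process

We observe $n$ independent trajectories $\{X_t,C_t,Y_t\}_{t\le2H}$. They are generated by a behavior policy that may use $V$, and plays $A=1$ with probability
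$$\beta_0(X,V)+\beta_1(X,V)B.$$
This form is general because $B$ is binary.

**Assumption 1 (Identification).** The following hold at every turn.

(a) $Y=\mu_C(X)+\varepsilon$, where the law of $\varepsilon$ given the past and $(X,V,C)$ depends only on $(X,V)$. Given $X$, the noise $\varepsilon$ has mean zero and finite third moments.

(b) $\operatorname{Cov}(\beta_1(X,V),\varepsilon_k^j\mid X)=0$ for every coordinate $k$ and $j=1,2,3$.

Write $\mu_c=(r_c,F_c)$ for the causal means of $R$ and $Z$. The four functions $\mu_c$ are unrelated, so direct effects and interactions are unrestricted. Part (a) says that the moves shift the outcome, while $V$ may affect its law arbitrarily. Part (b) holds, for instance, whenever $\beta_1$ does not depend on $V$. Confounding through $\beta_0$ is unrestricted.

## 3. Identification Results under an Interacting Instrument

Fix a turn, a state and one coordinate of the outcome, still denoted by $Y$. All expectations in this section are conditional on the state. Define
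$$
e_b=\mathbb P(A=1\mid B=b),\qquad w_{1b}=\frac1{e_b},\qquad w_{0b}=-\frac1{1-e_b},
$$
$$
m_c=\mathbb E[Y\mid C=c],\qquad T_c=\mathbb E[(Y-m_c)^3\mid C=c].
$$

Fu et al. (2022) write
$$\mathbb E[Y\mid A,B,V]=\vartheta_a(V)A+\vartheta_z(V)B+\vartheta_{az}(V)AB+\vartheta_u(V).$$
Their Assumption 2 requires $e_0\ne e_1$ and independence of $B$ and $V$. It also requires zero covariance between each $\beta_i$ and each $\vartheta$, except for the pair $(\beta_0,\vartheta_u)$. Their Theorem 1 identifies the mean effects if three linear equations have a unique solution.

This proviso never holds. As printed, the third equation repeats the second. The version in their appendix is a multiple of the first, because for binary $B$ and any integrable $S$,
$$\operatorname{Cov}\big(B(B-\mathbb EB),S\big)=(1-\mathbb EB)\,\mathbb E[(B-\mathbb EB)S].$$
No other choice of equations can succeed under that assumption.

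**Proposition 1.** *Assumption 2 of Fu et al. (2022) identifies none of $\mathbb E\vartheta_a$, $\mathbb E\vartheta_z$ and $\mathbb E\vartheta_{az}$. Under it, every procedure for choosing $A$ given $B$ has worst-case expected regret at least $1/12$, for every $n$.*

*Proof.* Let $V$ be a uniform sign independent of $B$, and let
$$\mathbb P(B=1)=\tfrac13,\qquad \mathbb P(A=1\mid B,V)=\tfrac14+\tfrac14B+\tfrac18V. \tag{2}$$
Then $(w_{00},w_{10},w_{01},w_{11})=(-\frac43,4,-2,2)$ and $\mathbb E[V\mid C=c]=w_c/8$. For $|\theta|\le1/3$, let $Y$ be Bernoulli with conditional mean $\frac12+\theta(V-w_C/8)$.

Only $\beta_0$ and $\vartheta_u$ depend on $V$, so the assumption holds. In every cell $Y$ is a fair coin, so the observed law does not depend on $\theta$. However, $(\vartheta_a,\vartheta_z,\vartheta_{az})=\theta(-\frac23,\frac1{12},\frac16)$. For $\theta=\pm1/3$ the optimal moves are opposite, and the wrong move costs at least $1/6$. ∎

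For the game, Fu et al. also assume that baseline terms such as $\vartheta_u$ have mean zero. For rewards, this amounts to knowing the causal mean of cell $(0,0)$ in advance. For transitions, it is imposed on every function $f$ of the next state, and it fails for $f\equiv1$. We use neither condition.

Assumption 1 is stronger than their orthogonality conditions, and Proposition 1 shows that some strengthening is necessary. The next theorem shows that this one suffices.

**Theorem 1.** *Suppose that Assumption 1 holds, all four cells have positive probability, and $e_0\ne e_1$. Let $\kappa=\operatorname{Cov}(\beta_0,\varepsilon)$. Then*
$$
\mu_c=m_c-w_c\kappa,\qquad \kappa^3=\frac12\sum_c\frac{T_c}{\prod_{c'\ne c}(w_c-w_{c'})}. \tag{3}
$$
*In particular, all four causal means are identified.*

*Proof.* Let $\kappa_j=\operatorname{Cov}(\beta_0,\varepsilon^j)$. Since $B$ is independent of $(V,\varepsilon)$, Assumption 1 gives, for $j\le3$,
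$$
\mathbb E[A\varepsilon^j\mid B=b]=e_b\mathbb E\varepsilon^j+\kappa_j,\qquad \mathbb E[(1-A)\varepsilon^j\mid B=b]=(1-e_b)\mathbb E\varepsilon^j-\kappa_j .
$$
Hence $\mathbb E[\varepsilon^j\mid C=c]=\mathbb E\varepsilon^j+w_c\kappa_j$. The case $j=1$ is the first identity.

Central moments do not depend on the shift $\mu_c$, so
$$
T_c=\mathbb E\varepsilon^3+w_c\kappa_3-3w_c\kappa\,(\mathbb E\varepsilon^2+w_c\kappa_2)+2w_c^3\kappa^3 .
$$
The four points $(w_c,T_c)$ thus lie on a polynomial of degree at most three whose coefficient of $w^3$ is $2\kappa^3$. The $w_c$ are distinct, since $w_{1b}>0>w_{0b'}$ and $e_0\neq e_1$. Lagrange interpolation gives the second identity. ∎

The theorem allows symmetric or Gaussian noise, and it allows a homoscedastic move, $e_0+e_1=1$. Means and variances alone would not suffice. Under (2), take $Y=\theta(V-w_C/8)$ plus independent noise. Replacing $\theta$ by $-\theta$ preserves every cell mean and variance but reverses every effect.

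If the interaction is known to vanish, the first identity in (3) already yields
$$\kappa=\frac{m_{11}-m_{01}-m_{10}+m_{00}}{w_{11}-w_{01}-w_{10}+w_{00}}$$
whenever the move is heteroscedastic. This is the mechanism of Tchetgen Tchetgen et al. (2021). It is a smooth function of regression functions, so it can be estimated at the ordinary rate.

## 4. Warm-up: A Single Turn

We now let the state vary. Let $p$ be the density of $X$ in the log. For the chosen coordinate of the outcome, set
$$
W=\big(\mathbf 1\{C=c\}Y^j\big)_{c,\ 0\le j\le3}\in\mathbb R^{16},\qquad q(x)=p(x)\,\mathbb E[W\mid X=x].
$$
Write $p_c$ for the coordinates of $q$ with $j=0$. Then $p=\sum_cp_c$ and $e_b=p_{1b}/(p_{0b}+p_{1b})$.

**Assumption 2 (Smoothness).** At every turn and for every coordinate of the outcome, $\|q\|_\alpha\le L$, $\|\mu_c\|_\alpha\le L$ and $\mathbb E[Y^{12}\mid X]\le L$. The mean rewards $r_c$ lie in $[0,1]$.

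Fix $\lambda>0$. The *covered* states are $G(\lambda)=\{x:q(x)\in\mathcal K(\lambda)\}$, where
$$\mathcal K(\lambda)=\{q\in\mathbb R^{16}:\ \min_cp_c\ge\lambda,\ |e_1-e_0|\ge\lambda\}.$$

### 4.1 Estimation of the Causal Means

The quantities $m_c$ and $w_c$, and the expression for $\kappa^3$ in (3), are rational functions of $q$. They have no poles on the compact set $\mathcal K(\lambda/8)\cap[-L,L]^{16}$. Multiplying by a smooth cutoff, we obtain functions $m_c(\cdot),w_c(\cdot),\Psi\in C_c^\infty(\mathbb R^{16})$ that agree with them on this set. Thus $\Psi(q(x))=\kappa(x)^3$ on $G(\lambda/8)$.

Taking the cube root of a standard pointwise estimate gives only the bound $n^{-\alpha/(6\alpha+3d)}$. We instead estimate *local averages* of $\kappa^3$ to accuracy $\delta_n^3$ and invert them.

Let $h$ and $\ell$ be the largest integer powers of two not exceeding $\delta_n^{1/\alpha}$ and $\delta_n^{3/(2\alpha)}$, respectively. Then $\ell\le h$, and (1) gives
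$$
h^\alpha\le\delta_n,\qquad \ell^{2\alpha}\le\delta_n^3,\qquad \frac1{nh^d}+\frac1{n^2h^d\ell^d}\lesssim\delta_n^6. \tag{4}
$$
Let $\mathsf K_h$ be the $L^2(\mathcal X)$ projection onto functions that are polynomials of degree at most $2s$ on each dyadic cube of side $h$. Let $K_h(x,x')$ be its kernel. Split the trajectories into four folds of size $\lfloor n/4\rfloor$, with empirical averages $\mathbb P_0,\dots,\mathbb P_3$.

**Estimation of $\kappa^3$.** Form one coarse and two fine estimates of $q$,
$$\hat q(x)=\mathbb P_0[K_h(x,X)W],\qquad \tilde q_k(x)=\mathbb P_k[K_\ell(x,X)W]\quad(k=1,2),$$
and define
$$
\hat\Gamma=\Psi(\hat q)+\nabla\Psi(\hat q)^\top(\tilde q_1-\hat q)+\tfrac12(\tilde q_1-\hat q)^\top\nabla^2\Psi(\hat q)(\tilde q_2-\hat q).
$$

**Estimation of $\kappa$ and $\mu_c$.** Let $\mathcal P_s$ be the polynomials of degree at most $s$. On each dyadic cube $I$ of side $h$, solve the strictly convex problem
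$$
\hat\kappa|_I=\operatorname*{argmin}_{\varphi\in\mathcal P_s}\int_I\Big(\tfrac14\varphi^4-\hat\Gamma\varphi\Big). \tag{5}
$$
Finally, set $\hat\mu_c=m_c(\hat q)-w_c(\hat q)\hat\kappa$.

### 4.2 Theoretical Results

Let $G^+$ be the union of the dyadic $h$-cubes that meet $G(\lambda/4)$. For large $n$ we have $G^+\subset G(\lambda/8)$, because the $p_c$ are Hölder and $e_b$ is Lipschitz in them where they are bounded below.

**Theorem 2.** *Under Assumptions 1 and 2, for large $n$ and every cell $c$,*
$$\sup_{x\in G^+}\mathbb E|\hat\mu_c(x)-\mu_c(x)|\lesssim\delta_n.$$

*Proof.* Write $\langle f\rangle_I$ for the average of $f$ over $I$, and let
$$\|f\|_I=\sup\{|\langle f\varphi\rangle_I|:\ \varphi\in\mathcal P_s,\ \sup\nolimits_I|\varphi|\le1\}.$$
We use two lemmas, proved in Appendix A. The first controls the local averages.

**Lemma 1.** *We have $\sup_x\mathbb E|\hat q(x)-q(x)|^4\lesssim\delta_n^4$. For every dyadic $h$-cube $I\subset G^+$, we have $\mathbb E\|\hat\Gamma-\kappa^3\|_I\lesssim\delta_n^3$.*

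The second shows that (5) takes the cube root of the statistical error only. The approximation error enters linearly.

**Lemma 2.** *If $\kappa$ is uniformly within $\eta$ of an element of $\mathcal P_s$ on $I$, then*
$$\sup\nolimits_I|\hat\kappa-\kappa|\lesssim\eta+\|\hat\Gamma-\kappa^3\|_I^{1/3}.$$

On $I\subset G^+$, the function $\kappa=e_1(m_{11}-\mu_{11})$ has bounded Hölder norm. Lemma 2 therefore applies with $\eta\lesssim h^\alpha$. Lemma 1 and Jensen's inequality give $\mathbb E\sup_I|\hat\kappa-\kappa|\lesssim\delta_n$. The theorem follows from (3), since $m_c(\cdot)$ and $w_c(\cdot)$ are bounded and Lipschitz. ∎

## 5. Policy Learning Method for the Multi-Stage Game

Apply §4 to every turn and coordinate, obtaining $\hat\mu_c=(\hat r_c,\hat F_c)$. The estimate $\hat q$ also supplies $\hat p_c$ and $\hat p=\sum_c\hat p_c$.

Under a policy that does not use $V$, the noise $\varepsilon$ is independent of the cell given $X$. The next state in cell $c$ therefore has the same conditional law given $X$ as the logged variable
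$$X^c=\Phi\big(Z+F_c(X)-F_C(X)\big).$$

**Assumption 3 (Transitions).** At every turn, $X^c$ has a conditional density $P_c(x'\mid x)\le L$, and $\|p(x)P_c(x'\mid x)\|_\alpha\le L$ on $\mathcal X^2$. Translating the conditional law of $Z$ given $(X,C)$ by a vector $z$ changes it by at most $L|z|$ in total variation.

Write $P_cv(x)=\int P_c(x'\mid x)v(x')\,dx'$. We impute the next state in every cell and estimate $pP_cv$ by
$$
\hat M_cv(x)=\mathbb P_3\big[K_h(x,X)\,(\mathsf K_hv)(\hat X^c)\big],\qquad \hat X^c=\Phi\big(Z+\hat F_c(X)-\hat F_C(X)\big).
$$

We implement pessimism by assigning value zero outside $\hat G_t=\{x:\hat q_t(x)\in\mathcal K(\lambda/2)\}$. Start from $\hat v^\pi_{2H+1}=0$. For $x\notin\hat G_t$ set $\hat Q_t^\pi=0$, and for $x\in\hat G_t$ set
$$
\hat Q^\pi_t(x,a,b)=\operatorname{clip}_{[0,\,2H-t+1]}\Big(\hat r_{t,ab}(x)+\frac{\hat M_{t,ab}[\hat v^\pi_{t+1}(\cdot,a)](x)}{\hat p_t(x)}\Big).
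$$
Then define
$$
\hat v^\pi_t(x,b)=\sum_a\pi_t(a\mid x,b)\hat Q_t^\pi(x,a,b),\qquad \hat J(\pi)=\sum_{a,b}\int\hat p_{1,ab}(x)\,\hat v_1^\pi(x,b)\,dx .
$$
The output $\hat\pi\in\Pi$ is any measurable choice with $\hat J(\hat\pi)\ge\sup_\Pi\hat J-\delta_n$.

### 5.1 Theoretical Results

**Theorem 3.** *Under Assumptions 1–3, for large $n$, every class $\Pi$ and every $\pi\in\Pi$,*
$$
\mathbb E[J(\pi)-J(\hat\pi)]\le O(H^2\delta_n)+2H\,\mathbb P_\pi\big(X_t\notin G_t(\lambda)\text{ for some }t\big).
$$
*If an optimal policy pair visits only covered states, then $\mathbb E\,\mathsf{Gap}(\hat\pi)\lesssim H^2\delta_n$.*

*Proof.* See Appendix B. ∎

**Theorem 4.** *Let $\lambda\le1/6$, and let $L$ exceed a constant depending on $\alpha$ and $d$. Let $\Pi$ be the class of all policy pairs or the class of Fu et al. (2022). For large $n$, every $H$ and every algorithm, there is a game satisfying Assumptions 1–3, with $G_t(\lambda)=\mathcal X$ for all $t$, in which*
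$$\mathbb E\,\mathsf{Gap}(\hat\pi)\gtrsim H\delta_n .$$
*This holds even if the algorithm knows the initial law, the transitions and the behavior policy.*

*Proof.* See Appendix C. ∎

For fixed $H$, the minimax regret over games with a covered optimal policy pair is therefore of exact order $\delta_n$. Theorem 2 is also sharp, since acting greedily on a uniformly better estimator would contradict Theorem 4 for $H=1$. In the notation of Fu et al. (2022), the rate corresponds to $\varsigma=\max\{2\alpha,(4\alpha+d)/8\}$.

With a single state, the inequality $|a-b|^3\le4|a^3-b^3|$ shows that plugging sample moments into $\Psi$ attains $n^{-1/6}$. The argument of Appendix C.2 with constant $\theta$ shows that this is optimal.

## 6. Conclusion

With additive noise, the partner's last move identifies the game even when the two moves interact. The information lies in third moments and determines the cube of the confounding bias. This leads to the minimax rate (1), with an elbow at $\alpha=d/12$. Our bounds leave the horizon dependence between $H$ and $H^2$, and our algorithm takes $\alpha$, $L$ and $\lambda$ as inputs.

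## Appendix A. Proofs for a Single Turn

The kernel $K_h(x,x')$ is $O(h^{-d})$ and vanishes unless $x$ and $x'$ lie in the same cube. Hence $\mathsf K_h$ is uniformly bounded on $L^1$ and $L^\infty$ of each cube. By Taylor approximation, $\|\mathsf K_hf-f\|_\infty\lesssim h^\alpha\|f\|_\alpha$.

### A.1 Proof of Lemma 1

We have $\mathbb E\hat q=\mathsf K_hq$, and $\mathbb E|K_h(x,X)W|^k\lesssim h^{-d(k-1)}$ for $k=2,4$. By (4),
$$\mathbb E|\hat q(x)-q(x)|^4\lesssim h^{4\alpha}+(nh^d)^{-2}+(nh^d)^{-3}\lesssim\delta_n^4 .$$

For the second claim, expand the test polynomials in monomials rescaled to $I$. The coefficients are bounded, so it suffices to treat one fixed $\varphi\in\mathcal P_s$ with $\sup_I|\varphi|\le1$.

Let $\bar q=\mathsf K_\ell q$, $D=\bar q-\hat q$ and $\nu_k=\tilde q_k-\bar q$. Pointwise, $\mathbb E|D|^4\lesssim\delta_n^4$ and $\mathbb E|\nu_k|^2\lesssim(n\ell^d)^{-1}$. We decompose
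$$\hat\Gamma=\bar\Gamma+g_1^\top\nu_1+g_2^\top\nu_2,$$
where
$$
\bar\Gamma=\Psi(\hat q)+\nabla\Psi(\hat q)^\top D+\tfrac12D^\top\nabla^2\Psi(\hat q)D,
$$
$$
g_1=\nabla\Psi(\hat q)+\tfrac12\nabla^2\Psi(\hat q)(D+\nu_2),\qquad g_2=\tfrac12\nabla^2\Psi(\hat q)D .
$$

**Variance.** The function $g_k$ is independent of fold $k$. Given the other folds, $\int_I\varphi g_k^\top\nu_k$ is the centered fold-$k$ average of $\mathsf K_\ell(\mathbf 1_I\varphi g_k)(X)^\top W$. The projection contracts $L^2$, and $p(x)\mathbb E[|W|^2\mid X=x]$ is bounded. Therefore
$$
\mathbb E\langle\varphi g_k^\top\nu_k\rangle_I^2\lesssim\frac1{nh^{2d}}\int_I\mathbb E|g_k|^2\lesssim\frac1{nh^d}\Big(1+\frac1{n\ell^d}\Big)\lesssim\delta_n^6 .
$$

**Bias.** Taylor's theorem gives $\mathbb E|\bar\Gamma-\Psi(\bar q)|\lesssim\mathbb E|D|^3\lesssim\delta_n^3$. On $I$ it also gives
$$\Psi(\bar q)-\kappa^3=\nabla\Psi(q)^\top(\bar q-q)+O(\ell^{2\alpha}).$$
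The function $\nabla\Psi(q)$ has bounded Hölder norm. On each $\ell$-cube it is therefore within $O(\ell^\alpha)$ of a polynomial of degree at most $s$. The product of this polynomial with $\varphi$ has degree at most $2s$, so it is orthogonal to $\bar q-q$ on that cube. Since $|\bar q-q|\lesssim\ell^\alpha$,
$$|\langle\varphi\,(\Psi(\bar q)-\kappa^3)\rangle_I|\lesssim\ell^{2\alpha}\le\delta_n^3 .$$
Adding these bounds proves the lemma. ∎

### A.2 Proof of Lemma 2

Let $\varphi_0$ be the approximating polynomial and $\Delta=\hat\kappa-\varphi_0$. Put
$$M=\sup\nolimits_I|\varphi_0|,\qquad D=\sup\nolimits_I|\Delta|,\qquad N=\|\hat\Gamma-\kappa^3\|_I.$$
The first-order condition of (5) gives $\langle(\hat\kappa^3-\hat\Gamma)\Delta\rangle_I=0$. Hence
$$
\langle(\hat\kappa^3-\varphi_0^3)\Delta\rangle_I=\langle(\hat\Gamma-\kappa^3)\Delta\rangle_I+\langle(\kappa^3-\varphi_0^3)\Delta\rangle_I\lesssim D\,(N+\eta M^2+\eta^3).
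$$
The integrand on the left satisfies
$$(\hat\kappa^3-\varphi_0^3)\Delta=\Delta^2(3\varphi_0^2+3\varphi_0\Delta+\Delta^2)\ge\tfrac16(\varphi_0^2\Delta^2+\Delta^4).$$

A product of nonzero polynomials is nonzero. By rescaling and compactness of the unit sphere of $\mathcal P_s$, it follows that
$$\langle\varphi_1^2\varphi_2^2\rangle_I\gtrsim\sup\nolimits_I\varphi_1^2\cdot\sup\nolimits_I\varphi_2^2\qquad\text{for all }\varphi_1,\varphi_2\in\mathcal P_s .$$
Thus $D(M^2+D^2)\le k(N+\eta M^2+\eta^3)$ for a constant $k$. Either $D\le k\eta$, or $DM^2\ge k\eta M^2$ and so $D^3\le k(N+\eta^3)$. In both cases $D+\eta\lesssim\eta+N^{1/3}$. ∎

## Appendix B. Proofs for the Multi-Stage Game

### B.1 A Supporting Lemma

**Lemma 3.** *At every turn and for every cell $c$,*
$$\mathbb E\sup_{\|v\|_\infty\le1}\int_{G^+}|\hat M_cv-pP_cv|\lesssim\delta_n .$$

*Proof.* Condition on folds 0, 1 and 2, and let $E(x)=\max_{c'}|\hat F_{c'}(x)-F_{c'}(x)|$. Given $(X,C)$, the arguments of $\Phi$ in $\hat X^c$ and $X^c$ differ by a fixed vector of length at most $2E(X)$. By Assumption 3, the laws of $\hat X^c$ and $X^c$ given $X$ differ by at most $2LE(X)$ in total variation.

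The conditional mean of $\hat M_cv$ is $\mathsf K_h\big[p\,\mathbb E[(\mathsf K_hv)(\hat X^c)\mid X=\cdot\,]\big]$. Since $G^+$ is a union of $h$-cubes, this differs from $\mathsf K_h[pP_c\mathsf K_hv]$ in $L^1(G^+)$ by $O(\int_{G^+}E)$, uniformly in $v$. By Theorem 2, that bound has expectation $O(\delta_n)$.

The kernel of $v\mapsto\mathsf K_h[pP_c\mathsf K_hv]$ is the projection of $p(x)P_c(x'\mid x)$ in both variables. It is uniformly within $O(h^\alpha)$ of $p(x)P_c(x'\mid x)$.

It remains to bound the fluctuation of $\hat M_cv$. By duality, its largest $L^1$ norm is at most
$$
\sup_{\|u\|_\infty,\|v\|_\infty\le1}\big|(\mathbb P_3-\mathbb E)[(\mathsf K_hu)(X)\,(\mathsf K_hv)(\hat X^c)]\big| .
$$
In the basis of rescaled monomials, $\mathsf K_hu$ and $\mathsf K_hv$ each have $O(h^{-d})$ coefficients, all in a fixed bounded interval. The centered average is bilinear in the two coefficient vectors, so its maximum absolute value over these boxes is attained at vertices. There are $\exp(O(h^{-d}))$ pairs of vertices, and each gives a uniformly bounded function. Hoeffding's maximal inequality bounds the expected supremum by $O((nh^d)^{-1/2})\lesssim\delta_n$. ∎

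### B.2 Proof of Theorem 3

**Coverage.** There is a constant $\eta_0>0$ such that $\max_c\|\hat p_{t,c}-p_{t,c}\|_\infty\le\eta_0$ implies
$$G_t(\lambda)\subset\hat G_t\subset G_t(\lambda/4)\subset G_t^+. \tag{6}$$
Each of the $O(h^{-d})$ coefficients of $\hat p_{t,c}$ is an average of variables with size and variance $O(h^{-d})$. The bias of $\hat p_{t,c}$ is $O(h^\alpha)$. By Bernstein's inequality and (4), the inclusions (6) fail for some $t$ with probability
$$O\big(Hh^{-d}e^{-\Omega(nh^d)}\big)\lesssim H\delta_n.$$
Regret never exceeds $2H$, so this event contributes $O(H^2\delta_n)$. We now assume (6).

**Evaluation error.** Consider the game that stops, with no further reward, as soon as $X_t\notin\hat G_t$. Let $\bar Q_t^\pi$, $\bar v_t^\pi$ and $\bar J(\pi)$ be the true values in this game. Both $\hat Q_t^\pi$ and $\bar Q_t^\pi$ vanish outside $\hat G_t$.

Fix $c=(a,b)$ and write $v=\hat v^\pi_{t+1}(\cdot,a)$. The function $r_c+P_cv$ takes values in the clipping interval. Hence, on $\hat G_t$,
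$$
|\hat Q_t^\pi-\bar Q_t^\pi|\le|\hat r_c-r_c|+\frac{|\hat M_cv-pP_cv|+2H|\hat p-p|}{\hat p}+P_c|v-\bar v^\pi_{t+1}(\cdot,a)| .
$$
Here $\hat p\ge2\lambda$ and $0\le v\le2H$. Under every policy pair, each $X_t$ has density at most $4L$. Unrolling the recursion, and including the error in the initial law, gives
$$
\sup_\pi|\hat J(\pi)-\bar J(\pi)|\lesssim H\sum_{t,c}\Big(\int_{\mathcal X}|\hat p_c-p_c|+\int_{G^+_t}|\hat r_c-r_c|+\sup_{\|v\|_\infty\le1}\int_{G_t^+}|\hat M_cv-pP_cv|\Big).
$$
By Lemma 1, Theorem 2 and Lemma 3, the right-hand side has expectation $O(H^2\delta_n)$.

**Pessimism.** Mean rewards lie in $[0,1]$, so $\bar J(\hat\pi)\le J(\hat\pi)$. By (6),
$$J(\pi)-\bar J(\pi)\le2H\,\mathbb P_\pi\big(X_t\notin G_t(\lambda)\text{ for some }t\big).$$
The choice of $\hat\pi$ gives $\bar J(\pi)-\bar J(\hat\pi)\le2\sup_{\pi'}|\hat J(\pi')-\bar J(\pi')|+\delta_n$. Adding the three inequalities proves the theorem. ∎

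## Appendix C. Proof of the Lower Bound

Let $\delta=\zeta\delta_n$ for a small constant $\zeta\in(0,1]$ chosen last. In this appendix, define $h$ and $\ell$ as in §4.1 with $\delta$ in place of $\delta_n$. Implied constants do not depend on $\zeta$, and $n$ is large enough that $\delta$ is small.

### C.1 Reduction to Testing

Let $X_1$ and all the $Z_t$ be uniform on $\mathcal X$, each drawn independently of the past and of the current reward. Let $\Phi$ be the identity on $\mathcal X$. Use (2) at every turn, which is consistent because (2) gives $\mathbb P(A=1)=1/3$. Then $p_c\ge1/6$ and $e_1-e_0=1/4$, so all states are covered. Assumptions 1(b) and 3 hold.

Bob's rewards are zero, and Alice's are specified below. Given all states and moves, the rewards will be independent, and the law of $R_t$ will depend only on $(X_t,C_t)$.

Fix a nonzero $\phi\in C_c^\infty((0,1)^d)$ with $0\le\phi\le1$, and let $\phi_I$ be its rescaling to the $h$-cube $I$. For each odd $t$ and each $I$, draw an independent uniform sign $\sigma_{t,I}$. At turn $t$, set
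$$\theta(x)=\delta\,\sigma_{t,I}\,\phi_I(x)\qquad(x\in I).$$
In both constructions below, the mean rewards on $I$ satisfy
$$r_c(x)=\tfrac12-\bar w_c\theta(x)+O(\delta^{3/2}\phi_I(x)),\qquad \bar w_c=w_c/8 .$$
Since $\bar w_{1b}-\bar w_{0b}\ge1/2$, the move with the larger immediate reward on $I$ is $\mathbf 1\{\sigma_{t,I}=-1\}$. The other move loses at least $\delta\phi_I(x)/4$.

Compare $\hat\pi$ with the following policy pair in $\Pi$. Bob randomizes independently, with the marginal probabilities that his moves have under $\hat\pi$, and Alice maximizes her immediate reward. At odd turns, $(X_t,B_t)$ has the same law under both pairs. Writing $\hat a_t(x)=\mathbb P_{\hat\pi}(A_t=1\mid X_t=x)$, we obtain
$$
\mathsf{Gap}(\hat\pi)\ge\frac\delta4\sum_{t\text{ odd}}\sum_I\int\phi_I(x)\,\big|\hat a_t(x)-\mathbf 1\{\sigma_{t,I}=-1\}\big|\,dx .
$$
The function $\hat a_t$ is a statistic, because the initial law and transitions do not depend on the signs.

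Let $\mathbf P_\pm$ be the law of the data given $\sigma_{t,I}=\pm1$, averaged over all other signs. We will show that
$$\operatorname{TV}(\mathbf P_+,\mathbf P_-)\le\tfrac12 \tag{7}$$
for every $(t,I)$. Each absolute value above then has expectation at least $1/4$. The average regret is therefore at least $\frac1{16}H\delta\int\phi$, which proves Theorem 4. By convexity, it suffices to prove (7) with all signs attached to other turns or cubes held fixed.

Let $\Lambda$ be the logistic distribution function and $g=\Lambda'$. We use the bounds
$$|g^{(j)}|\lesssim g\quad(j\le3),\qquad g(y+z)\le e^{|z|}g(y).$$
Let $U_c$ have the law of $V-\bar w_c$ given $C=c$. It has mean zero and $|U_c|\le3/2$. For $f\in\{\Lambda,g\}$ and $|\theta|\le1$, Taylor expansion gives
$$
\big|\mathbb Ef(y-\theta U_c)-\mathbb Ef(y+\theta U_c)\big|\lesssim|\theta|^3g(y), \tag{8}
$$
because the linear term vanishes and the terms of orders zero and two cancel.

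### C.2 The Case $\alpha\ge d/12$

Let $r_c=\frac12-\bar w_c\theta$, and let the reward noise be $\theta V$ plus an independent logistic variable. Assumption 1(a) holds. The conditional moments of $R$ are polynomials in $\theta$, and $\|\theta\|_\alpha\lesssim1$, so Assumption 2 holds.

Given $(X,C)=(x,c)$, the density of $R-\frac12$ is $\mathbb Eg(y-\theta U_c)$, which is at least $g(y)/2$. By (8), flipping $\sigma_{t,I}$ changes the law of one trajectory by $O(\delta^6h^d)$ in $\chi^2$ divergence. The Kullback-Leibler divergence between the two samples is then $O(n\delta^{6+d/\alpha})=O(\zeta^6)$. For small $\zeta$, Pinsker's inequality gives (7).

### C.3 The Case $\alpha<d/12$

We add rapid fluctuations of size $\delta^{3/2}$ to both the causal means and the noise law. On average, their product will cancel the discrepancy (8) exactly.

**Construction.** Choose $\omega\in C_c^\infty((-1,1)^d)$ with $\sum_{z\in\mathbb Z^d}\omega(x-z)^2=1$. For each odd turn and each cube $I$, draw a fresh array $\tau=(\tau_{c,z})$ of independent uniform signs. For $x\in I$, set
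$$u_c(x)=\sum_z\tau_{c,z}\,\omega(x/\ell-z),\qquad \rho(x)=\delta^{3/2}\phi_I(x).$$
Fix $x$. Over the draw of $\tau$, the four $u_c$ are independent and identically distributed. They are symmetric, have variance one and are bounded by $2^{d/2}$.

Let $u$ have their common law, and let $u^*$ have density $z\mapsto\mathbb E[u\mathbf 1\{u>z\}]$. This is the zero-bias transform of Goldstein and Reinert (1997). It is symmetric and bounded by $2^{d/2}$, and by Fubini's theorem
$$\mathbb E[uf(u)]=\mathbb Ef'(u^*)\qquad\text{for }f\in C^1(\mathbb R). \tag{9}$$
Below, $\mathbb E$ integrates over independent $u$, $u^*$ and $U_c$, with $\tau$ held fixed. Where $\rho>0$, define
$$
\gamma_c(y)=\frac1{2\rho}\,\mathbb E\big[\Lambda(y-\bar w_c\theta-\rho u-\theta U_c)-\Lambda(y-\bar w_c\theta-\rho u+\theta U_c)\big],
$$
and set $\gamma_c=0$ where $\rho=0$. Let
$$r_c=\tfrac12-\bar w_c\theta+\rho u_c,$$
and let the reward noise given $(X,V)$ have density
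$$
\mathbb Eg(y-\theta V-\rho u^*)+\sum_{c'}u_{c'}\gamma_{c'}(y). \tag{10}
$$
This density does not depend on the cell played.

**The assumptions hold.** By (8), $|\gamma_c|\lesssim|\theta|^3\rho^{-1}g\lesssim\delta^{3/2}g$. Hence (10) lies between $g/2$ and $2g$.

The function $2\rho\gamma_c$ is the difference between the distribution functions of $S+\theta U_c$ and $S-\theta U_c$, where $S$ is an independent logistic variable plus $\bar w_c\theta+\rho u$. Integration by parts gives
$$
\int\gamma_c=\int y\gamma_c=0,\qquad \int y^2\gamma_c=-\frac{\theta^3}{3\rho}\,\mathbb EU_c^3,\qquad \int y^3\gamma_c=-\frac{\bar w_c\theta^4}{\rho}\,\mathbb EU_c^3 .
$$
Thus (10) is a probability density, and the noise has mean zero given $X$ and a bounded twelfth moment. This verifies Assumption 1(a).

By (9), $\mathbb E(u^*)^2=\mathbb Eu^4/3=1-\frac23\sum_z\omega(x/\ell-z)^4$. Therefore $r_c$ and the conditional moments of $R$ up to order three are fixed polynomials in
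$$\theta,\qquad \rho u_{c'},\qquad \rho^2\,\mathbb E(u^*)^2,\qquad u_{c'}\theta^3/\rho=\sigma_{t,I}\,\delta^{3/2}\phi_I^2\,u_{c'} .$$
These functions are smooth and vanish near the boundary of $I$. The derivatives of order $j\le s+1$ are $O(\delta h^{-j})$ for the first function and $O(\delta^{3/2}\ell^{-j})$ for the others. Since $h^\alpha\asymp\delta$ and $\ell^\alpha\asymp\delta^{3/2}$, all have bounded Hölder norm on $\mathcal X$. This verifies Assumption 2.

**Exact cancellation.** Given $(X,C)=(x,c)$, the density of $R-\frac12$ is
$$
f_c(y)=\mathbb Eg(y-\rho u_c-\rho u^*-\theta U_c)+\sum_{c'}u_{c'}\gamma_{c'}(y+\bar w_c\theta-\rho u_c).
$$
Put $g_c^\pm(y)=\mathbb Eg(y-\rho u-\rho u^*\mp\theta U_c)$, and average over $\tau$. The first term becomes $g_c^+$, and the terms with $c'\ne c$ vanish. By (9), the remaining term becomes
$$-\rho\,\mathbb E\gamma_c'(y+\bar w_c\theta-\rho u^*)=-\tfrac12\big(g_c^+(y)-g_c^-(y)\big).$$
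Hence $\mathbb E_\tau f_c=\frac12(g_c^++g_c^-)$, which does not depend on the sign of $\theta$.

**Distance between the samples.** Fix $\sigma_{t,I}$. Let $P_\tau$ be the law of one trajectory, and let $\bar P=\mathbb E_\tau P_\tau$. We have just shown that $\bar P$ is the same for both values of $\sigma_{t,I}$.

For every $\tau$ we have $f_c(y)=\mathbb Eg(y-\theta U_c)+O(\delta^{3/2}g(y))$. Thus $dP_\tau/d\bar P=1+\Delta_\tau$, where $|\Delta_\tau|\lesssim\delta^{3/2}$, $\mathbb E_\tau\Delta_\tau=0$, and $\Delta_\tau=0$ unless $X_t\in I$. With $\tau'$ an independent copy of $\tau$,
$$
1+\chi^2\big(\mathbb E_\tau P_\tau^{\otimes n}\,\big\|\,\bar P^{\otimes n}\big)=\mathbb E_{\tau,\tau'}\Big(1+\int\Delta_\tau\Delta_{\tau'}\,d\bar P\Big)^n\le\mathbb E_{\tau,\tau'}\exp\Big(n\sum_{I'}S_{I'}\Big).
$$
Here $I'$ ranges over the $(h/\ell)^d$ dyadic $\ell$-cubes in $I$, and $S_{I'}=\int_{\{X_t\in I'\}}\Delta_\tau\Delta_{\tau'}\,d\bar P$.

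Each $S_{I'}$ has mean zero and size $O(\delta^3\ell^d)$. It depends only on the signs at the corners of $I'$. Grouping the cubes by the parities of their coordinates therefore gives $2^d$ classes, each consisting of independent variables. Hölder's inequality across classes and Hoeffding's lemma within classes bound the last expectation by
$$\exp\big(O(n^2\delta^6\ell^dh^d)\big)=\exp\big(O(n^2\delta^{6+5d/(2\alpha)})\big)=\exp\big(O(\zeta^6)\big).$$
For small $\zeta$, both mixtures are within $1/4$ of $\bar P^{\otimes n}$ in total variation. This proves (7) and completes the proof of Theorem 4. ∎

## References

Birgé L, Massart P (1995) Estimation of integral functionals of a density. *Ann. Statist.* 23.

Buesing L, et al. (2019) Woulda, coulda, shoulda: Counterfactually-guided policy search. *ICLR*.

Delbianco F (2026) Testing the exclusion restriction with a single instrument: Identification through fourth-order cumulants under latent confounding. arXiv:2603.13505.

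DiTraglia FJ, García-Jimeno C (2019) Identifying the effect of a mis-classified, binary, endogenous regressor. *J. Econometrics* 209.

Fu Z, Qi Z, Yang Z, Wang Z, Wang L (2022) Offline reinforcement learning for human-guided human-machine interaction with private information. arXiv:2212.12167. A revised version appeared in *Management Science* (2025).

Goldstein L, Reinert G (1997) Stein's method and the zero bias transformation with application to simple random sampling. *Ann. Appl. Probab.* 7.

Hallin M, Ley C (2014) Skew-symmetric distributions and Fisher information: The double sin of the skew-normal. *Bernoulli* 20.

Hou Y, Li Z (2026) Minimax rates for pointwise CATE estimation: The role of design smoothness. arXiv:2610.18623.

Kennedy EH, Balakrishnan S, Robins JM, Wasserman L (2024) Minimax rates for heterogeneous causal effect estimation. *Ann. Statist.* 52.

Lewbel A (1997) Constructing instruments for regressions with measurement error when no additional data are available, with an application to patents and R&D. *Econometrica* 65.

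Lewbel A (2012) Using heteroscedasticity to identify and estimate mismeasured and endogenous regressor models. *J. Bus. Econom. Statist.* 30.

Liao L, et al. (2021) Instrumental variable value iteration for causal offline reinforcement learning. arXiv:2102.09907.

Liu S, Neykov M (2026) Global minimax rates for heterogeneous treatment effect estimation. arXiv:2610.37496.

Liu Y, Swaminathan A, Agarwal A, Brunskill E (2020) Provably good batch off-policy reinforcement learning without great exploration. *NeurIPS*.

Liu Z, Ye T, Sun B, Schooling M, Tchetgen Tchetgen E (2023) Mendelian randomization mixed-scale treatment effect robust identification and estimation for causal inference. *Biometrics* 79.

Liu Z, Sun B, Ye T, Richardson D, Tchetgen Tchetgen E (2025) Quasi instrumental variable methods for stable hidden confounding and binary outcomes. arXiv:2508.16096.

Ray K, Schmidt-Hieber J (2016) Minimax theory for a class of nonlinear statistical inverse problems. *Inverse Problems* 32.

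Robins J, Li L, Tchetgen E, van der Vaart A (2008) Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.

Rotnitzky A, Cox DR, Bottai M, Robins J (2000) Likelihood-based inference with singular information matrix. *Bernoulli* 6.

Tchetgen Tchetgen E, Sun B, Walter S (2021) The GENIUS approach to robust Mendelian randomization inference. *Statist. Sci.* 36.
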